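# Ties in the Maximum Likelihood Estimate of Noisy Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the maximum likelihood estimator (MLE) of a sorted vector of length $n$ from the sorted output of a Gaussian channel. The likelihood is a sum over $n!$ permutations and is maximized without any penalty. It is shown that its maximizers nevertheless have very few distinct entries. For every input whose amplitude, in units of the noise level, is polylogarithmic in $n$, their number is polylogarithmic with high probability. For a Gaussian input and any fixed $\delta\in(0,1)$, $\Theta(\log n)$ values are necessary and sufficient to account for all but $n^\delta$ entries. It is then shown that the squared error of the MLE lies between the orders $n/\log^2 n$ and $n/\log n$, whereas the prior mean, which ignores the observation, achieves $O(\log\log n)$.

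## I. Introduction

Dytso, Cardone and Poor [1] posed the problem of estimating a sorted vector from the sorted version of its noisy observation. For Gaussian noise they derived a fixed-point equation for the MLE [1, Lemma 7]. Their simulations for $n\le4$ indicate that the MLE is useful only when the noise is weak.

Already for $n=2$ this equation can force a tie. If the two observations differ by at most $\sqrt2\sigma$, both entries of the MLE equal their average. For large $n$ the MLE has $n$ free coordinates with which to fit $n$ distinct observations, so one may ask: *how many distinct values does the MLE take?*

We show that the answer is polylogarithmic in $n$, and that this limits the accuracy of the MLE at every fixed noise level.

### A. Related Work

The closest result concerns the Kiefer–Wolfowitz estimator [2], which maximizes the likelihood of an i.i.d. Gaussian mixture. Polyanskiy and Wu [3] proved that it has $O(\log n)$ atoms for subgaussian data. They count zeros of an analytic function, as is done for capacity-achieving inputs in [4]. Recent extensions treat higher dimensions [5] and randomly reweighted likelihoods [6].

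The argument of [3] starts from a concave problem in which all atoms are critical points of one explicit function. The likelihood of sorted data is instead a permanent. It is not concave, and each entry of the MLE maximizes a different function, built from its own minors. Han and Niles-Weed [7] bound the divergence between the two models. Such bounds do not transfer ties, since an arbitrarily small change of an objective can break a tie.

For discrete data, maximizing the likelihood of the unlabeled sample is called profile maximum likelihood [8]. Ties seen in solvable cases motivate the approximation in [9]. Estimation of sorted means by deconvolution is studied in [10]. We know of no earlier nontrivial bound on the number of distinct entries of the MLE in [1].

Several ideas below are borrowed. Zero counting comes from [3], [4], and the change of measure in Lemma 5 adapts the competitive argument of [11]. Lemma 4 is an analytic relative of the degree principle for symmetric polynomials [12]. Centered expansions of permanents, like the one in Lemma 6, appear in [7].

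### B. Contributions

1. We bound the *number of distinct entries* of every MLE, for an arbitrary deterministic input (Section III). The main tool is an analytic function, obtained by approximate division inside the permanent, that nearly vanishes at many entries at once.
2. For a Gaussian input, we find the *exact order*, $\log n$, of the number of values that carry all but $n^\delta$ entries (Section IV).
3. For the same input, we determine the *squared error* of the MLE up to a factor $\log n$ (Section IV).

## II. Notation, Definitions and System Model

We write $\vec{\mathbf x}$ for $\mathbf x$ sorted in ascending order, $\mathcal P$ for the permutations of $[n]$, and $D(u,r)$ for a closed disc in $\mathbb C$. The variable $G$ is standard normal, with distribution function $\Phi$. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

The input is $\mathbf x\in\mathbb R^n$, and we observe $\vec{\mathbf Y}$, where $\mathbf Y\sim\mathcal N(\mathbf x,\sigma^2\mathbf I_n)$. Set
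$$S=\|\mathbf x\|_\infty/\sigma+2\sqrt{\log n},\qquad B=S^2\ge4\log n .$$
By rescaling, we take $\sigma=1$ except in Section IV. For $z\in\mathbb C$, let $\varphi_z(u)=(2\pi)^{-1/2}e^{-(u-z)^2/2}$ and $\dot\varphi_z=\partial_z\varphi_z$. Up to a factor $n!$, the likelihood in [1] is
$$L(\mathbf t)=\frac1{n!}\sum_{\pi\in\mathcal P}\prod_{j=1}^n\varphi_{t_j}(y_{\pi(j)}),\qquad L^*=\max_{\mathbf t\in\mathbb R^n}L(\mathbf t).$$
As a function of $\mathbf y$, it is the density of a uniformly shuffled $\mathcal N(\mathbf t,\mathbf I_n)$ vector.

**Definition 1.** An *MLE* is a sorted vector $\hat{\boldsymbol\ell}$ with $L(\hat{\boldsymbol\ell})=L^*$. The *levels* of a vector are its distinct entries.

Clipping shows that MLEs exist and have entries in $[\min_i y_i,\max_i y_i]$. Since $L$ is symmetric, $\nabla L(\hat{\boldsymbol\ell})=\mathbf 0$ even when there are ties.

For functions $v_1,\dots,v_n$, define the symmetric multilinear form
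$$\langle v_1\cdots v_n\rangle=\frac1{n!}\sum_{\pi\in\mathcal P}\prod_jv_j(y_{\pi(j)}).$$
Products inside brackets are formal commutative products. Thus $\varphi_a^N$ means $N$ copies of $\varphi_a$, and $L(\mathbf t)=\langle\varphi_{t_1}\cdots\varphi_{t_n}\rangle$.

Let $\|v\|_*$ be the infimum of $\sum_l\kappa_l$ over all finite bounds $|v|\le\sum_l\kappa_l\varphi_{a_l}$ on $[-B,B]$, with $\kappa_l\ge0$ and $a_l\in\mathbb R$. For $\mathbf y\in[-B,B]^n$,
$$|\langle v_1\cdots v_n\rangle|\le L^*\prod_j\|v_j\|_*,\quad \|\varphi_z\|_*\le e^{(\operatorname{Im}z)^2/2},\quad \|\dot\varphi_z\|_*\le(B+|z|)e^{(\operatorname{Im}z)^2/2}.\tag{1}$$

For fixed $\mathbf y$ and real $\mathbf t$, let $\mathbb P_{\mathbf t}$ draw $\pi$ with probability proportional to $\prod_j\varphi_{t_j}(y_{\pi(j)})$. The *residuals* are $Z_j=y_{\pi(j)}-t_j$. With $H_z(u)=e^{zu-z^2/2}$, we have $\mathbb E_{\mathbf t}[H_z(Z_j)]=L(\mathbf t+z\mathbf e_j)/L(\mathbf t)$. Hence, if $L(\mathbf t)\ge L^*/2$, the Chernoff bound gives
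$$\mathbb P_{\mathbf t}[\pm Z_j\ge r]\le2e^{-r^2/2},\qquad r\ge0.\tag{2}$$

## III. On the Number of Levels of the MLE

The proof of the following theorem occupies the rest of this section.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for all $\mathbf x\in\mathbb R^n$ and all integers $3\le m\le n$. With probability at least $1-S^{C_0}m^{-1/1000}$, every MLE has at most*
$$\Big(\frac{2\log n}{\log m}\Big)^{C_0}S\sqrt{\log n}\tag{3}$$
*levels after at most $3Sm$ of its entries are deleted.*

**Corollary 2.** *For $n\ge3$, with probability at least $1-1/S$, every MLE has at most $S^C$ levels.*

*Proof:* Take $m=\lceil S^{1000(C_0+1)}\rceil$. If $m>n$, the claim is trivial. Otherwise add $3Sm$ to (3). ∎

We will show that too many levels force a Fourier coefficient of the data to be much smaller than its standard deviation, which is unlikely. Put
$$k_0=\Big\lceil\Big(\frac{2\log n}{\log m}\Big)^{C_1}\log n\Big\rceil,\qquad K=\lceil Bk_0\rceil^{12},\qquad r_0=4\sqrt{\log K}.$$
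The large constant $C_1$ is fixed first and $C_0$ afterwards. The constants $c,C$ in the proof depend on neither.

Theorem 1 is void unless $m>S^{1000C_0}$, while $K\le B^{12(C_1+3)}$. By enlarging $C_0$, we may therefore assume that
$$B\ge1/\varepsilon_0,\qquad K\le m^{\varepsilon_0},\tag{4}$$
for an absolute $\varepsilon_0>0$ as small as needed. We use (4) throughout.

### A. Auxiliary Results

The first two lemmas are proved in Appendix A. The second says that entries can be merged with almost no change in the likelihood.

**Lemma 3.** *Let $\Psi$ be entire on $\mathbb C^k$ and symmetric in its last $k-1$ variables, with $|\Psi|\le\varepsilon$ on $D(u,2\rho)^k$. Let $\Psi_j$ be $\Psi$ with variables $1$ and $j$ exchanged. For distinct $s_1,\dots,s_k\in D(u,\rho)$, let $P$ be the polynomial of degree less than $k$ with $P(s_j)=\Psi_j(\mathbf s)$. Then $|P|\le(4k)^k\varepsilon$ on $D(u,2\rho)$, and its coefficient of degree $k-1$ has modulus at most $k(k/\rho)^{k-1}\varepsilon$.*

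**Lemma 4.** *Let $\mathbf y\in[-B,B]^n$, $\mathbf p\in[-B,B]^r$, $r\le n$ and $k\ge21$. There is $\mathbf p'\in[-B,B]^r$ with at most $3Bk^3$ levels such that $\|\mathbf p-\mathbf p'\|_\infty\le1$ and*
$$|L(\mathbf z,\mathbf p)-L(\mathbf z,\mathbf p')|\le n^2e^{-k}e^{\|\operatorname{Im}\mathbf z\|^2/2}L^*\quad\text{for all }\mathbf z\in\mathbb C^{n-r}.\tag{5}$$

Next, for $\mathbf z\in\mathbb R^N$, let
$$W(\mathbf z)=\sup_{u\in\mathbb R}\frac{|\#\{j:z_j\le u\}-N\Phi(u)|}{1+\sqrt Ne^{-u^2/4}}.$$
For a compactly supported $\psi$ of bounded variation, integration by parts gives
$$\Big|\sum_j\psi(z_j)-N\mathbb E[\psi(G)]\Big|\le W(\mathbf z)\int\big(1+\sqrt Ne^{-u^2/4}\big)\,|d\psi(u)|.\tag{6}$$
The following lemma, proved in Appendix B, says that the residuals of tied entries look Gaussian whenever the likelihood is high.

**Lemma 5.** *There is an event $\mathcal E$ of probability at least $1-3/n$ on which $\mathbf y\in[-S,S]^n$ and*
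$$L(\mathbf t)\,\mathbb E_{\mathbf t}\big[e^{W(\mathbf Z_A)/B^8}\big]\le eL^*\tag{7}$$
*for every $\mathbf t\in\mathbb R^n$ and every nonempty $A\subset[n]$ on which $\mathbf t$ has a constant value in $[-B,B]$. If also $L(\mathbf t)\ge L^*/2$, then for $j\in A$ and real $\zeta$,*
$$\big|\mathbb E_{\mathbf t}[e^{\mathrm i\zeta Z_j}]-e^{-\zeta^2/2}\big|\le B^{10}(1+|\zeta|)|A|^{-1/2}.\tag{8}$$

The last lemma, proved in Appendix C, will let us divide by $\varphi_z$ inside a bracket.

**Lemma 6.** *Assume $\mathcal E$. Let $a\in[-B,B]$, $1\le k\le K\le N\le n$ and $R=\sqrt{2\log N}$. Then*
$$\big|\big\langle(\varphi_z-\varphi_a)^k\varphi_a^{N-k}v_1\cdots v_{n-N}\big\rangle\big|\le e^2\beta^kL^*\prod_j\|v_j\|_*$$
*in each of the following cases:*

1. *$|z-a|\le R$ and $\beta=2K^2N^{-1/2}e^{|z-a|^2/2}$;*
2. *$|\operatorname{Re}z-a|+2|\operatorname{Im}z|\le R-r_0$ and $\beta=1/4$.*

### B. An Analytic Function That Nearly Vanishes at the Levels

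**Definition 2.** An MLE is *crowded at* $u_0\in\mathbb R$ if it has at least $m$ entries within distance $1$ of $u_0$, and at least $k_0$ levels within distance $\sqrt{\log m}/100$ of $u_0$.

Until the end of Lemma 10, assume that $\mathcal E$ holds and that some MLE is crowded at $u_0$. Reorder it as $(\mathbf s,\mathbf p)$, where $\mathbf s$ contains one entry from each of $k_0$ such levels. Apply Lemma 4 with $k=K$, and set $\mathbf t=(\mathbf s,\mathbf p')$. Then $L(\mathbf t)\ge L^*/2$.

Split the entries of $\mathbf t$ into at most $K^4$ *blocks*: one for each level of $\mathbf p'$, and one for each entry of $\mathbf s$. We use the same letter $b$ for a block and its position, and write $N_b$ for its size. Define
$$R_b=\sqrt{2\log N_b},\qquad w(u)=\max_b\,(R_b-|u-b|),$$
$$\Omega_b=\{z\in\mathbb C:|\operatorname{Re}z-b|+2|\operatorname{Im}z|\le R_b-2r_0\}.$$
The function $w$ is $1$-Lipschitz and at most $\sqrt{2\log n}$. Some block within distance $2$ of $u_0$ has size at least $m/K^4$, so
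$$w(u_0)\ge1.2\sqrt{\log m}\ge1000\,r_0.\tag{9}$$
Moreover,
$$D(u,w(u)/4)\subset\Omega_b\quad\text{if $b$ attains $w(u)$ and $w(u)\ge5r_0$.}\tag{10}$$

For a block with $N_b\ge K$, let $\Pi_b$ be the formal product of the $\varphi_{t_j}$ outside $b$, and put
$$T_{b,k}(z)=\frac{\langle(\varphi_z-\varphi_b)^k\varphi_b^{N_b-k}\Pi_b\rangle}{L(\mathbf t)},\qquad F_b=\sum_{k=1}^K\frac{(-1)^{k-1}}kT_{b,k},\qquad g_b=F_b'.$$
Introduce also the formal polynomials
$$Q_b(z)=\sum_{k=0}^{K-1}(\varphi_b-\varphi_z)^k\varphi_b^{N_b-1-k},\qquad E_b(z)=(\varphi_b-\varphi_z)^K\varphi_b^{N_b-K}.$$
Telescoping and differentiating, respectively, we find
$$\varphi_zQ_b(z)=\varphi_b^{N_b}-E_b(z),\qquad L(\mathbf t)g_b(z)=\langle\dot\varphi_zQ_b(z)\Pi_b\rangle.\tag{11}$$
Thus $Q_b(z)$ is an approximate quotient of $\varphi_b^{N_b}$ by $\varphi_z$. The function $g_b$ plays the role of the score of an entry located at $z$.

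**Lemma 7.** *The functions $g_b$ have the following properties.*

1. *$|g_b|\le C$ on $\Omega_b$.*
2. *$|g_a-g_b|\le e^{-K/2}$ on $\Omega_a\cap\Omega_b\cap\mathbb R$.*
3. *If $a$ attains $w(u_0)$, then $|g_a|\le e^{-k_0/3}$ on $D(u_0,w(u_0)/8)$.*

*Proof:* Case 2 of Lemma 6 gives $|F_b|\le C$ within distance $1$ of $\Omega_b$. Cauchy's estimate proves the first property.

For distinct blocks $a$ and $b$, (11) implies
$$Q_a\varphi_b^{N_b}-Q_b\varphi_a^{N_a}=Q_aE_b-Q_bE_a.$$
For real $z$ we have $\|\varphi_a-\varphi_z\|_*\le2$, and likewise for $b$. Applying case 2 of Lemma 6 to the factors $E_b$ and $E_a$ gives $|g_a-g_b|\le CB\,2^K4^{-K}$. This proves the second property.

For the third, (9) shows that $a$ is a block of $\mathbf p'$. Let $\Pi'$ be the formal product over the other entries of $\mathbf p'$. For $\mathbf z\in\mathbb C^{k_0}$, define
$$\begin{aligned}\Psi(\mathbf z)&=\langle\dot\varphi_{z_1}Q_a(z_1)\varphi_{z_1}\cdots\varphi_{z_{k_0}}\Pi'\rangle-\partial_1L(\mathbf z,\mathbf p)\\&=-\langle\dot\varphi_{z_1}E_a(z_1)\varphi_{z_2}\cdots\varphi_{z_{k_0}}\Pi'\rangle+\partial_1L(\mathbf z,\mathbf p')-\partial_1L(\mathbf z,\mathbf p),\end{aligned}$$
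where the second equality uses (11).

Let $\rho=w(u_0)/8$. By (10), Lemma 6, (5) and Cauchy's estimate,
$$|\Psi|\le C(B4^{-K}+n^2e^{-K})e^{k_0B}L^*\quad\text{on }D(u_0,2\rho)^{k_0}.$$
Since $\nabla L(\mathbf s,\mathbf p)=\mathbf 0$, we have $\Psi_j(\mathbf s)=L(\mathbf t)g_a(s_j)$. Lemma 3 therefore gives a polynomial $P$ with $P(s_j)=g_a(s_j)$ and $|P|\le e^{-K/2}$ on $D(u_0,2\rho)$.

The function $g_a-P$ is bounded by $C$ on this disc and has $k_0$ zeros in $D(u_0,0.08\rho)$. On $D(u_0,\rho)$, each corresponding Blaschke factor has modulus at most $0.54<e^{-1/2}$. Hence $|g_a|\le Ce^{-k_0/2}+e^{-K/2}\le e^{-k_0/3}$ there. ∎

### C. Propagation to the Large Blocks

We need the following case of the two-constants theorem [13, Section 4.3]. Suppose that $f$ is analytic and bounded by $C$ on $D(u,r)$, and that $|f|\le\varepsilon\le1$ on $[u-\kappa r,u+\kappa r]$. Then $|f|\le C'\varepsilon^{c'}$ on $D(u,\kappa'r)$. Here $\kappa,\kappa'\in(0,1)$, and $C',c'>0$ depend only on $C,\kappa,\kappa'$.

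Call a point $u$ *$\Theta$-flat* if $w(u)\ge5r_0$ and some block $b$ attaining $w(u)$ satisfies
$$|g_b|\le e^{-\Theta}\quad\text{on }[u-w(u)/8,\;u+w(u)/8].$$
Let $I(u)$ be the largest interval that contains $u$, lies within distance $100w(u)$ of $u$, and on which $w\ge w(u)/100$.

**Lemma 8.** *There is a point $u_*$, with $w_*=w(u_*)\ge w(u_0)$, such that $w\le1.001w_*$ on $I=I(u_*)$ and every point of $I$ is $(c\,2^{C_1}\log n)$-flat.*

*Proof:* Consider first a single step. Let $u$ be $\Theta$-flat with $C\le\Theta\le K/2$, and let $|u'-u|\le w(u)/16$ with $w(u')\ge5r_0$. Let $b'$ attain $w(u')$.

The real interval of radius $w(u')/20$ around $u'$ lies within distance $w(u)/8$ of $u$. By (10) and Lemma 7, $|g_{b'}|\le2e^{-\Theta}$ on this interval and $|g_{b'}|\le C$ on $D(u',w(u')/4)$. The two-constants theorem shows that $u'$ is $c\Theta$-flat.

Now start at $u_0$, which is $(k_0/3)$-flat. Whenever $I(u)$ contains a point $u'$ with $w(u')>1.001w(u)$, move from $u$ to $u'$. Any point of $I(u)$ can be reached in at most $C$ steps, and (9) keeps $w\ge5r_0$ along the way.

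The process stops after at most $C\log(2\log n/\log m)$ moves. Every point of the final interval is then $\Theta$-flat with
$$\Theta\ge\frac{k_0}3\Big(\frac{2\log n}{\log m}\Big)^{-C}\ge c\,2^{C_1}\log n,$$
provided that $C_1$ is large. This also ensures $\Theta\ge C$ at every step. ∎

Flatness improves (8) at frequencies slightly above $\sqrt{\log N_b}$.

**Lemma 9.** *Let $j$ belong to a block $b\in I$ with $R_b\ge w_*/2$. Then*
$$\big|\mathbb E_{\mathbf t}[e^{\mathrm i\zeta Z_j}]\big|\le2e^{-\zeta^2/2}\quad\text{for real $\zeta$ with }\zeta^2\le1.05\log N_b.$$

*Proof:* By (9), $N_b\ge m^{1/8}$. Since $w(b)\ge R_b$, Lemmas 7 and 8 give $|g_b|\le2n^{-c2^{C_1}}$ on $[b-R_b/8,b+R_b/8]$. As $F_b(b)=0$, we get $|F_b|\le R_b\,n^{-c2^{C_1}}$ on this interval.

Write $D_\kappa=D(b,\sqrt{\kappa\log N_b})$. For $\kappa\le2$, case 1 of Lemma 6 gives
$$|T_{b,k}|\le C\big(2K^2N_b^{(\kappa-1)/2}\big)^k\quad\text{on }D_\kappa.\tag{12}$$
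In particular, $|F_b|\le C$ on $D_{0.9}$. For $C_1$ large, the two-constants theorem then gives $|F_b|\le1/n$ on $D_{2/3}$. This fixes $C_1$.

Bounding the terms of $F_b$ with $k\ge2$ by (12), we obtain $|T_{b,1}|\le CK^4N_b^{-1/3}$ on $D_{2/3}$. Directly from (12), $|T_{b,1}|\le CK^2N_b^{1/4}$ on $D_{3/2}$.

Apply Hadamard's three-circles theorem with $\vartheta=\log(1.575)/\log(2.25)<0.561$. On $D_{1.05}$ it gives
$$|T_{b,1}|\le CK^4N_b^{-(1-\vartheta)/3+\vartheta/4}\le CK^4N_b^{-0.006}\le1.$$
Finally, $1+T_{b,1}(b+\mathrm i\zeta)=e^{\zeta^2/2}\,\mathbb E_{\mathbf t}[e^{\mathrm i\zeta Z_j}]$. ∎

### D. A Fourier Coefficient of the Data

Call a tuple of integers $(q,\mu,f_-,f_+)\in[-2B,2B]^4$ *admissible* if $q\ge\sqrt{\log m}$ and $[\mu-5,\mu+5]\subset[f_-,f_+]$. Associate with it
$$N=e^{q^2/2}\ge\sqrt m,\qquad\omega=\sqrt{1.02\log N},$$
$$\chi(y)=e^{-(y-\mu)^2/2000},\qquad\psi(y)=e^{\mathrm i\omega y}\chi(y)1_{[f_-,f_+]}(y).$$

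**Lemma 10.** *Some admissible tuple satisfies*
$$\#\{i:|y_i-\mu|\le4\}\ge N/2\qquad\text{and}\qquad\Big|\sum_i\psi(y_i)\Big|\le N^{0.496}.\tag{13}$$

*Proof:* *Choice of the tuple.* Take $q=\lfloor w_*\rfloor$. Every block $b\in I$ has $R_b\le w(b)\le1.001w_*$, and so $N_b\le N^{1.003}$.

Let $a$ attain $w(u_*)$, so that $N_a\ge N$. Between $u_*$ and $a$, the function $w$ increases with slope $1$. Lemma 8 therefore forces $|a-u_*|\le0.001w_*$. Let $\mu$ be an integer nearest to $a$. By (2), at least $N_a(1-4e^{-9/2})\ge N/2$ observations lie within distance $3$ of $a$. This proves the first part of (13).

Write $I=[d_-,d_+]$ and choose the integer $f_+$ as follows.

- If $w(d_+)=w_*/100$, take $0.02w_*\le d_+-f_+\le0.03w_*$.
- Otherwise $d_+=u_*+100w_*$, and we take $2w_*\le d_+-f_+\le3w_*$.

In both cases $d_+-f_+\ge w(d_+)$ and $f_+\ge u_*+0.9w_*$. Choose $f_-$ symmetrically. The resulting tuple is admissible.

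*Removal of the cutoff.* Pick an index $j$ in each block $b$, and set $V_b=b+Z_j$. Each permutation uses every observation once, so
$$\sum_i\psi(y_i)=\sum_bN_b\,\mathbb E_{\mathbf t}[\psi(V_b)].$$
If $b>d_+$, then $b-f_+\ge b-d_++w(d_+)\ge R_b$. By (2), such a block contributes at most $2$.

If $b\in I$, removing the cutoff at $f_+$ changes its term by at most $N_b\mathbb E_{\mathbf t}[\chi(V_b);V_b>f_+]$. In the second case above, $\chi\le N^{-9}$ beyond $f_+$, so the change is at most $1$. In the first case $f_+-b\ge R_b-0.04w_*$, so (2) bounds the change by $2e^{0.04w_*R_b}\le N^{0.1}$. The left endpoint is handled in the same way.

Let $\xi\sim\mathcal N(0,10^{-3})$, so that $\chi(y)=\mathbb E[e^{\mathrm i\xi(y-\mu)}]$, and put $\zeta=\omega+\xi$. We have shown that
$$\Big|\sum_i\psi(y_i)\Big|\le2K^4N^{0.1}+\sum_{b\in I}N_b\,\mathbb E_\xi\big|\mathbb E_{\mathbf t}[e^{\mathrm i\zeta V_b}]\big|.\tag{14}$$

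*The blocks in $I$.* Use Lemma 9 when $N_b\ge N^{0.99}$ and $\zeta^2\le1.0395\log N$. Use (8) otherwise. This produces three kinds of terms.

- The Gaussian term contributes at most $2N^{1.003}e^{-\omega^2/2.002}\le N^{0.494}$.
- If $N_b<N^{0.99}$, the error in (8) contributes at most $B^{11}N^{0.495}$.
- If $N_b\ge N^{0.99}$, that error occurs only when $|\xi|>0.009\sqrt{\log N}$, which has probability at most $2N^{-0.04}$. By the Cauchy–Schwarz inequality, it contributes at most $B^{11}N^{0.5015-0.02}$.

There are at most $K^4$ blocks, so (4) and (14) give the second part of (13). ∎

The event (13) involves only the data, and we can bound its probability under the true input.

**Lemma 11.** *For each fixed admissible tuple, (13) has probability at most $Cm^{-1/1000}$.*

*Proof:* Let $\nu_i=\mathbb P[|Y_i-\mu|\le4]$ and $\nu=\sum_i\nu_i$. If $\nu\le N^{0.996}$, Markov's inequality bounds the probability of the first condition by $2N^{-0.004}$.

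Assume now that $\nu>N^{0.996}$. For each $i$, choose a unit subinterval of $[\mu-5,\mu+5]$ nearest to $x_i$. On it, $\varphi_{x_i}\ge c\nu_i$. Since $\omega$ is large, each of the inequalities $\operatorname{Re}\psi\ge1/3$ and $\operatorname{Re}\psi\le-1/3$ holds on at least a quarter of this subinterval. Hence $\mathsf{Var}(\operatorname{Re}\psi(Y_i))\ge c\nu_i$.

The variables $\operatorname{Re}\psi(Y_i)$ are independent and bounded by $1$. By the Berry–Esseen theorem, the second condition has probability at most $CN^{0.496}/\sqrt\nu\le CN^{-0.002}$. The claim follows from $N\ge\sqrt m$. ∎

*Proof of Theorem 1:* There are at most $CB^4$ admissible tuples. By Lemmas 5, 10 and 11, outside an event of probability
$$3/n+CB^4m^{-1/1000}\le S^{C_0}m^{-1/1000},$$
every MLE lies in $[-S,S]^n$ and is crowded nowhere.

Partition $[-S,S]$ into at most $3S$ intervals of length at most $1$. Delete the entries in every interval that holds fewer than $m$ of them. By Definition 2, each remaining level has fewer than $k_0$ levels within distance $\sqrt{\log m}/100$. Thus at most $CSk_0/\sqrt{\log m}$ levels remain, which is at most (3) for large $C_0$. ∎

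## IV. The MLE Evaluated with Gaussian Statistics

We now take the Gaussian input used in the simulations of [1].

**Theorem 12.** *Let $\mathbf X\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and $\mathbf Y|\mathbf X\sim\mathcal N(\mathbf X,\sigma^2\mathbf I_n)$. Fix $\sigma>0$ and $\delta\in(0,1)$. There are $c,C>0$, depending only on $\sigma$ and $\delta$, such that with probability tending to one every MLE has the following properties.*

1. *Its number of levels is between $c\log n$ and $(\log n)^C$.*
2. *The smallest number of levels that carry all but at most $n^\delta$ entries is between $c\log n$ and $C\log n$.*
3. *Its error satisfies*
$$\frac{cn}{\log^2n}\le\|\hat{\boldsymbol\ell}-\vec{\mathbf X}\|^2\le\frac{Cn}{\log n}.$$

*Proof:* All statements below hold with probability tending to one.

*Upper bounds on the number of levels.* Condition on $\mathbf X$, and note that $2\sqrt{\log n}\le S\le C\sqrt{\log n}$. Apply Corollary 2, and Theorem 1 with $m=\lceil n^{\delta/2}\rceil$.

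*Characteristic functions.* Let $T=\sqrt{\log n}/(2\sigma)$, and let $N_b$ now denote the multiplicities of the levels of $\hat{\boldsymbol\ell}$. For $|\zeta|\le T$,
$$\Big|\sum_ie^{\mathrm i\zeta Y_i}-e^{-\sigma^2\zeta^2/2}\sum_je^{\mathrm i\zeta\hat\ell_j}\Big|\overset{\rm(a)}\le B^{11}\sum_b\sqrt{N_b}\overset{\rm(b)}\le n^{0.6}.$$
Here (a) is (8) with $\mathbf t=\hat{\boldsymbol\ell}$, after rescaling, and (b) uses the Cauchy–Schwarz inequality and Corollary 2.

By Hoeffding's inequality on a grid of mesh $1/n$, the empirical characteristic functions of $\mathbf X$ and $\mathbf Y$ are uniformly within $n^{-0.4}$ of their means on $[-T,T]$. Since $e^{\sigma^2T^2/2}=n^{1/8}$, it follows that
$$\sup_{|\zeta|\le T}\Big|\frac1n\sum_je^{\mathrm i\zeta\hat\ell_j}-e^{-\zeta^2/2}\Big|\le n^{-1/4}.\tag{15}$$

*Lower bounds on the number of levels.* We use a trigonometric moment matrix, as in [14]. Suppose that $k$ levels carry all but at most $n^\delta$ entries. Let $\gamma$ be the empirical measure of $\hat{\boldsymbol\ell}$ restricted to these levels, and put $h=T/k$. The matrix
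$$\Big(\int e^{\mathrm i(j-l)hu}\,d\gamma(u)\Big)_{0\le j,l\le k}$$
is singular.

If $\gamma$ is replaced by the standard normal law, the smallest eigenvalue is at least $(2\pi/h)\varphi_0(\pi/h)$, by Parseval's identity on $[-\pi/h,\pi/h]$. Comparing entries through (15), we get
$$\frac{2\pi k}T\,\varphi_0\Big(\frac{\pi k}T\Big)\le(k+1)\big(n^{-1/4}+n^{\delta-1}\big).$$
This forces $k\ge c\log n$, and proves parts 1 and 2.

*Lower bound on the error.* Choose $k\le C\log n$ levels that carry all but at most $\sqrt n$ entries. The set of points within distance $1/(8k)$ of these levels has normal measure at most $0.1$. By the Dvoretzky–Kiefer–Wolfowitz inequality, it contains at most $n/4$ entries of $\mathbf X$. Hence $|\hat\ell_j-X_{(j)}|\ge1/(8k)$ for at least $n/2$ indices $j$.

*Upper bound on the error.* The quantity $\|\hat{\boldsymbol\ell}-\vec{\mathbf X}\|/\sqrt n$ is the quadratic Wasserstein distance $\mathcal W_2$ between the two empirical measures. We bound it by the usual smoothing argument from deconvolution [15].

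Let $U$ have density proportional to $(\sin(u/6)/u)^6$. It has a finite fourth moment, and its characteristic function vanishes outside $[-1,1]$. Adding an independent copy of $U/T$ moves each empirical measure by at most $C/T$ in $\mathcal W_2$.

By (15) and Fourier inversion, the two smoothed densities satisfy $\|f_1-f_2\|_\infty\le CTn^{-1/4}$. Their fourth moments are bounded, because $\nabla L(\hat{\boldsymbol\ell})=\mathbf 0$ reads $\hat\ell_j=\mathbb E_{\hat{\boldsymbol\ell}}[y_{\pi(j)}]$, and so $\sum_j\hat\ell_j^4\le\sum_iY_i^4\le Cn$. Therefore
$$\mathcal W_2^2(f_1,f_2)\overset{\rm(a)}\le2\int u^2|f_1-f_2|\,du\overset{\rm(b)}\le CTn^{-1/10},$$
where (a) is [16, Theorem 6.15] and (b) splits the integral at $|u|=n^{1/20}$. The triangle inequality gives $\|\hat{\boldsymbol\ell}-\vec{\mathbf X}\|^2\le Cn/T^2$. ∎

**Remark 1.** The estimator $\hat{\mathbf h}=\mathbb E[\vec{\mathbf X}]$ of [1] has mean square error $\mathsf{Var}(\vec{\mathbf X})$. This is at most $n$ times the expected squared $\mathcal W_2$ distance between the empirical measure of $\mathbf X$ and the normal law. That expectation is $O(\log\log n/n)$ [17, Corollary 6.14]. So the error per entry of the MLE vanishes, but at every fixed noise level it exceeds the error of ignoring the data by a factor $n^{1-o(1)}$.

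## V. Discussion

Theorem 1 concerns global maximizers, and does not cover other solutions of the fixed-point equation in [1]. Its constants have not been optimized and make it informative only for very large $n$.

Three questions remain open. First, for a Gaussian input, is the total number of levels $O(\log n)$, with no entries deleted? Second, can the factor $\log n$ between the two error bounds be removed? Third, is there a bound that holds for every data set of small range, as in [3]? Our proof uses the randomness of the noise in Lemmas 5 and 11.

## Appendix A: Proofs of Lemmas 3 and 4

*Proof of Lemma 3:* Consider the Lagrange expression
$$P(\zeta;\mathbf z)=\sum_j\Psi_j(\mathbf z)\prod_{l\ne j}\frac{\zeta-z_l}{z_j-z_l}.$$
It is symmetric in $\mathbf z$. Its product with the Vandermonde determinant is entire and antisymmetric, and so vanishes on each hyperplane $z_j=z_l$. Hence $P(\zeta;\mathbf z)$ and its coefficients are entire in $\mathbf z$.

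By the maximum principle, it suffices to bound them on the torus $|z_j-u|=\rho(1+j/k)$. There $|z_j-z_l|\ge\rho/k$, and $|\zeta-z_l|\le4\rho$ for $\zeta\in D(u,2\rho)$. Both estimates follow. ∎

*Proof of Lemma 4:* Divide $[-B,B]$ into $\lceil2Bk^2\rceil$ intervals of length at most $k^{-2}$. Suppose that one of them, with left endpoint $u$, contains $k$ interior levels $s_1<\dots<s_k$ of $\mathbf p$. Let their multiplicities be $n_1,\dots,n_k$. Move these groups of entries according to
$$\frac{ds_j}{d\tau}=\frac1{n_j\prod_{l\ne j}(s_j-s_l)},$$
for as long as they remain distinct and interior.

By Lagrange's formula, $\sum_jn_j(s_j-u)^k$ has derivative $k$. Since this sum lies in $[0,nk^{-2k}]$, the motion lasts for a time at most $nk^{-2k-1}$. At a limit point of the motion, two groups have met or one has reached an endpoint. In either case the number of interior levels has decreased.

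Regard $L$ as a function of one entry from each group, with all other entries held at their current values. By symmetry,
$$\frac{dL}{d\tau}=\sum_j\frac{\partial_jL}{\prod_{l\ne j}(s_j-s_l)}.$$
This is the coefficient of degree $k-1$ in Lemma 3, for $\Psi=\partial_1L$ and $\rho=1$.

Put $M=e^{\|\operatorname{Im}\mathbf z\|^2/2}L^*$. By (1) and Cauchy's estimate, $|\Psi|\le e^{2k+3}M$ on $D(u,2)^k$. The whole motion thus changes $L$ by at most
$$nk^{-2k-1}\,k^ke^{2k+3}M\le ne^{-k}M,$$
since $k\ge e^3$.

After at most $n$ such motions, each interval has fewer than $k$ interior levels. Counting endpoints, at most $3Bk^3$ levels remain. No entry leaves its interval, and the motions do not depend on $\mathbf z$. ∎

## Appendix B: Proof of Lemma 5

Let $\Gamma$ be the set of multiples of $1/(nB)$ in $[-B,B]$. For data in $[-B,B]$, rounding centers in $[-B,B]$ to $\Gamma$ changes a product of at most $n$ Gaussian densities by a factor of at most $e^2$.

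*Integral of the maximal likelihood.* Let $L_r^*$ be the maximal likelihood for $r\le n$ observations, with $L_0^*=1$. Apply Lemma 4 to an MLE in dimension $r$, with $k=\lceil B\rceil$, and round the result. This shows that on $[-B,B]^r$,
$$L_r^*\le2e^2\sum_{\mathbf p}L(\mathbf p),$$
where the sum runs over the sorted $\mathbf p\in\Gamma^r$ with at most $4B^4$ levels. There are at most $e^{CB^5}$ terms, and each is a probability density in $\mathbf y$. Hence
$$\int_{[-B,B]^r}L_r^*\,d\mathbf y\le e^{B^6}.\tag{16}$$

*A moment of $W$.* Take $N$ independent standard normal variables. Let $W'$ be the largest deviation of their counting function from $N\Phi$ at the points $\Phi^{-1}(l/N)$, $0<l<N$, each deviation being divided by $1+\sqrt{\min(l,N-l)}$. Set $W'=0$ if $N=1$.

Bernstein's inequality gives $\mathbb P[W'\ge s]\le CNe^{-s}$. Monotonicity between these points, together with $\min(\Phi(u),1-\Phi(u))\le e^{-u^2/2}$, gives $W\le2W'+1$. Thus $\mathbb E[e^{W/4}]\le CN$.

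Moreover, shifting all entries by the same amount, of size at most $1/n$, changes $W$ to at most $2W+1$. Indeed, both $N\Phi$ and the denominator in $W$ change by at most $1$ under such a shift.

*Change of measure.* On $[-B,B]^n$, define the symmetric function
$$\Lambda(\mathbf y)=\sum_{a\in\Gamma}\sum_{N=1}^n\binom nN^{-1}\sum_{|J|=N}e^{W(\mathbf y_J-a)/4}\Big(\prod_{i\in J}\varphi_a(y_i)\Big)L^*_{n-N}(\mathbf y_{J^c}),$$
and set $\Lambda=0$ elsewhere. The preceding bounds give $\int\Lambda\le e^{2B^6}$.

Group the permutations by the image $J$ of $A$, and round the common value of $\mathbf t$ on $A$ to $\Gamma$. For all $\mathbf t$ and $A$ as in the lemma, this gives
$$L(\mathbf t)\,\mathbb E_{\mathbf t}[e^{W(\mathbf Z_A)/8}]\le C\Lambda(\mathbf y).$$

The shuffled observation has density $L(\mathbf x)$, so $\mathbb E[\Lambda/L(\mathbf x)]=\int\Lambda$. By Markov's inequality, with probability at least $1-1/n$,
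$$C\Lambda\le Cne^{2B^6}L(\mathbf x)\le e^{B^7}L^*.$$
Also, $\|\mathbf Y\|_\infty\le S$ with probability at least $1-2/n$. Let $\mathcal E$ be the intersection of these two events. On $\mathcal E$, Jensen's inequality gives
$$L(\mathbf t)\,\mathbb E_{\mathbf t}[e^{W(\mathbf Z_A)/(8B^7)}]\le L(\mathbf t)\big(e^{B^7}L^*/L(\mathbf t)\big)^{1/B^7}\le eL^*,$$
which implies (7).

If $L(\mathbf t)\ge L^*/2$, then (7) gives $\mathbb E_{\mathbf t}[W(\mathbf Z_A)]\le2B^8$. Apply (6) to $e^{\mathrm i\zeta u}1_{[-2B,2B]}(u)$, for which the integral is at most $CB(1+|\zeta|)\sqrt{|A|}$. The residuals in $A$ have a common law and lie in $[-2B,2B]$, while $\mathbb P[|G|>2B]\le1/n$. Taking expectations proves (8). ∎

## Appendix C: Proof of Lemma 6

Write $z-a=\alpha+\mathrm i\tau$, $H=H_{z-a}$ and $h=H-1$. In both cases $|z-a|\le R$. For $|\alpha|\le\rho\le R$ and $\lambda\in\mathbb C$, put
$$\theta=e^{\tau^2/2-(\rho-|\alpha|)^2/2},\qquad\eta=|\lambda|\sqrt N\max_{|u|\le\rho}e^{-u^2/4}(1+|H(u)|).$$
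We first show that, if $\eta\le1/K$, then
$$\big|\big\langle(\varphi_a+\lambda(\varphi_z-\varphi_a))^Nv_1\cdots v_{n-N}\big\rangle\big|\le e^{2+8N|\lambda|\theta}L^*\prod_j\|v_j\|_*.\tag{17}$$

For $u\ge\rho$, the ratios $1/H_\rho(u)$ and $|H(u)|/H_\rho(u)$ are nonincreasing and at most $\theta$. The same reasoning applies to $u\le-\rho$. So $|h|\le2\theta(H_\rho+H_{-\rho})$ outside $[-\rho,\rho]$. Define
$$\psi=\big(\operatorname{Re}(\lambda h)+|\lambda h|^2/2\big)1_{[-\rho,\rho]}.$$
Since $|1+\lambda h|^2=1+2\psi\le e^{2\psi}$ on $[-\rho,\rho]$, we have on all of $\mathbb R$
$$|1+\lambda h|\le e^\psi+2|\lambda|\theta(H_\rho+H_{-\rho}).\tag{18}$$

On $[-\rho,\rho]$ we have $\sqrt Ne^{-u^2/4}\ge1$, as well as
$$|\lambda h|\le\eta\,e^{u^2/4}/\sqrt N,\qquad|\lambda h'|\le R\eta\,e^{u^2/4}/\sqrt N.$$
The integral in (6) is therefore at most $C(1+R^2)\eta\le B^{-8}$, and it only decreases if $N$ is replaced by a smaller number. Since $\mathbb E[h(G)]=0$, we also have
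$$\mathbb E[\psi(G)]\le4|\lambda|\theta+\eta^2\rho/N\le4|\lambda|\theta+1/N.$$
By (6) and (7), whenever a real $\mathbf t$ equals $a$ on a set $A$ with $|A|\le N$,
$$L(\mathbf t)\,\mathbb E_{\mathbf t}\big[e^{\sum_{j\in A}\psi(Z_j)}\big]\le e^{2+4N|\lambda|\theta}L^*.\tag{19}$$

Now take absolute values in every term on the left of (17). Bound each $|v_j|$ by a combination of real Gaussian densities. By (18), each of the first $N$ factors is bounded by the function
$$e^{\psi(\cdot-a)}\varphi_a+2|\lambda|\theta\,\varphi_{a+\rho}+2|\lambda|\theta\,\varphi_{a-\rho}.$$
After expansion, every bracket has the form of the left side of (19). The coefficients from the first $N$ factors sum to $(1+4|\lambda|\theta)^N$. This proves (17).

The coefficient of $\lambda^k$ in (17) is $\binom Nk\ge(N/k)^k$ times the bracket in the lemma. By Cauchy's estimate, that bracket has modulus at most
$$\Big(\frac k{N|\lambda|}\Big)^ke^{2+8N|\lambda|\theta}L^*\prod_j\|v_j\|_*.\tag{20}$$

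*Case 1.* Take $\rho=R$ and $|\lambda|=e^{-|z-a|^2/2}/(2K\sqrt N)$. Completing the square gives $e^{-u^2/4}|H(u)|\le e^{|z-a|^2/2}$, so $\eta\le1/K$. Since $\alpha^2+(R-|\alpha|)^2\ge R^2/2$, we have $N|\lambda|\theta\le1/(2K)$.

For $k<K$, the resulting factor $e^{4/K}$ in (20) is absorbed by $(K/k)^k$ whenever $k\le K/2$. To cover all $k\le K$, note that (17) has slack. The term $1/N$ in the bound on $\mathbb E[\psi(G)]$ may be replaced by $1/(2N)$, because $\eta^2\rho\le1/2$. This replaces $e^2$ by $e^{3/2}$ in (20). As $3/2+4/K\le2$, the claim follows.

*Case 2.* Take $\rho=R-3\sqrt{\log K}$ and $|\lambda|=8k/N$. Then $d=\rho-|\alpha|\ge\sqrt{\log K}+2|\tau|$, so $\theta\le e^{-3d^2/8}\le K^{-3/8}$. For $|u|\le\rho$,
$$\frac{\rho^2-u^2}2+(u-\alpha)^2\ge\frac{(\rho-|u|)^2}2+(|u|-|\alpha|)^2\ge\frac{d^2}3\ge\tau^2.$$
It follows that
$$e^{-u^2/4}|H(u)|=e^{\tau^2/2+u^2/4-(u-\alpha)^2/2}\le e^{\rho^2/4}\le\sqrt N\,K^{-9/4}.$$
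Hence $\eta\le16K^{-5/4}\le1/K$. The factor in (20) is $e^28^{-k}e^{64k\theta}\le e^24^{-k}$. ∎
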